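# Almost sure convergence of the low-rank heavy ball flow and escape from nondegenerate spurious limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric optimizers for low-rank training are modeled on a heavy ball flow whose velocity and force are both projected onto the tangent space of the rank-$r$ matrices. This manifold is not closed, and its curvature is unbounded. The flow can therefore break down in finite time or approach a spurious limit, that is, a matrix of lower rank with nonzero gradient. We analyze the flow for one weight matrix and a real analytic loss with bounded sublevel sets. For almost every initial weight and momentum, we prove that the solution exists for all time, has finite length and converges. Its limit is second-order stationary on the manifold or has zero gradient, with one possible exception: a degenerate spurious point approached with a momentum that decays no faster than polynomially. An arbitrarily small Nesterov-type correction removes this exception. Any number of singular values may vanish, and they may do so at different rates.

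## 1 Introduction

Low-rank weights reduce the cost of training and finetuning neural networks. LoRA [7] trains the factors of a weight matrix with a standard optimizer. Dynamical low-rank training [17] instead projects the dynamics onto the manifold $\mathcal M_r$ of rank-$r$ matrices, following Koch and Lubich [9]. Schotthöfer, Klein and Kusch [16] extended this approach to momentum. Their optimizers are derived from a projected heavy ball flow, and the reason given for that choice is that the flow converges to a low-rank optimum.

This claim is delicate because $\mathcal M_r$ is not closed. The energy argument in [16] presupposes that the solution exists for all time, and it does not show that the weights converge. It also says nothing about limits of lower rank. Near such a limit, the projected gradient can tend to zero although a descent direction exists. Levin, Kileel and Boumal [11] call this an *apocalypse*. Section 2 shows that both breakdown and apocalypses occur for the flow of [16].

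The known remedies change the optimizer, by adding rank reductions [13] or by using second-order information on a smooth parameterization [11, 14]. Less is known about unmodified methods. The convergence theorem of Schneider and Uschmajew [15] for projected line searches gives stationarity when the limit has full rank. Hou, Li and Zhang [6] prove that the Riemannian gradient flow almost surely avoids spurious points of rank $r-1$, for a least-squares loss on positive semidefinite matrices. They leave larger rank drops open. We know of no such result for a momentum method on $\mathcal M_r$.

Momentum adds a specific difficulty. If the smallest singular value is $\sigma$, the instability that should expel the trajectory acts on the time scale $\sqrt\sigma$. During that time, the rest of the matrix can move much farther than $\sigma$. Thus the trajectory need not be close to an equilibrium at the relevant scale, and a stable manifold theorem does not apply.

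We prove that the flow of [16] nevertheless converges from almost every initial state, for every analytic loss with bounded sublevel sets. Almost surely it avoids all strict saddles and all nondegenerate spurious points, whatever their rank. With a small gradient correction, it avoids the degenerate spurious points too. Without the correction, we exclude degenerate points only when they are approached sufficiently fast, and the remaining case is open.

Section 2 introduces the flow and its possible limits. Section 3 states the results and explains the mechanism. The proofs are in Appendices A and B.

## 2 Projected momentum on the low-rank manifold

We consider one weight matrix $W\in\mathbb R^{m\times n}$ of rank $r$, where $1\le r<\min(m,n)$. Throughout, the loss $L$ is real analytic on $\mathbb R^{m\times n}$, and its restriction to matrices of rank at most $r$ has bounded sublevel sets. We write $G=\nabla L(W)$ and denote by $P=P(W)$ the orthogonal projector onto the tangent space of $\mathcal M_r$. For $\gamma>0$ and $\beta\ge0$, the flow is

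$$
\dot W=P(W)(\mathcal V-\beta G),\qquad \dot{\mathcal V}=-\gamma\mathcal V-P(W)G. \tag{1}
$$

The case $\beta=0$ is the flow of [16] and is our main subject. Without the projections, $\beta>0$ gives the Hessian-driven damping of [2], which also models the gradient correction in Nesterov's method.

The state space is $\mathcal S=\mathcal M_r\times\mathbb R^{m\times n}$, and "almost every" refers to its Riemannian volume. This covers every random initialization with a density, even if the initial momentum is arbitrarily small. The energy $E=L(W)+\frac12\|\mathcal V\|^2$ satisfies

$$
\dot E=-\gamma\|\mathcal V\|^2-\beta\|PG\|^2. \tag{2}
$$

To see what can go wrong, take $m=n=2$, $r=1$, $\beta=0$ and $L(W)=\frac12\|W-e_1e_1^\top\|^2$. Start from $W=e_2e_2^\top$ and $\mathcal V=0$. Then $W=we_2e_2^\top$ with $\ddot w+\gamma\dot w+w=0$. If $\gamma<2$, the solution leaves $\mathcal M_1$ in finite time. If $\gamma\ge2$, it converges to $0$, where the gradient is nonzero. Hence some initial states must be excluded.

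We call $W^*$, with gradient $G^*$, a **low-rank optimum** if one of the following holds:

- $\operatorname{rank}W^*=r$, $P(W^*)G^*=0$, and the Riemannian Hessian is positive semidefinite;
- $\operatorname{rank}W^*<r$ and $G^*=0$.

These are necessary conditions for a local minimizer under the constraint $\operatorname{rank}W\le r$, and they imply stationarity with respect to its full tangent cone [11]. We call $W^*$ **spurious** if it has rank $k<r$, $G^*\ne0$, and

$$
W^{*\top}G^*=0,\qquad G^*W^{*\top}=0. \tag{3}
$$

For a spurious point, let $\mathcal T$ be the tangent space of $\mathcal M_k$ at $W^*$, with $\mathcal T=\{0\}$ if $k=0$. Let $\mathcal K$ consist of the matrices whose column and row spaces are orthogonal to those of both $W^*$ and $G^*$. With $W^{*+}$ the pseudoinverse, define

$$
q(\xi)=\nabla^2L(W^*)[\xi,\xi]+2\langle G^*,\xi W^{*+}\xi\rangle .
$$

The point is **nondegenerate** if $q|_{\mathcal T}$ is nondegenerate and its Schur complement in $q|_{\mathcal T\oplus\mathcal K}$ is positive or negative definite.

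## 3 A convergence theorem for the low-rank heavy ball flow

Write $\ell(t)=\int_t^\infty\|\mathcal V(s)\|\,ds$.

**Theorem 1 (Almost sure convergence).** *Under the assumptions of Section 2, the following hold for almost every initial state of (1).*

*(a) The solution exists for all $t\ge0$. There is a constant $C$ such that $\sigma_r(W(t))\ge e^{-Ct}$ for all large $t$.*

*(b) The curve $W$ has finite length, $\mathcal V(t)\to0$, and $W(t)$ converges to a matrix $W^*$ satisfying (3).*

*(c) If $\beta>0$, then $W^*$ is a low-rank optimum. If $\beta=0$, then either $W^*$ is a low-rank optimum, or $W^*$ is a degenerate spurious point and $\liminf_{t\to\infty}t^5\ell(t)>0$.*

**Corollary 2 (Unmodified flow).** *Let $\beta=0$. In each of the following cases, almost every solution converges to a low-rank optimum.*

*(i) $L(W)=\frac12\|W-X\|^2$, where $X$ has any rank and its nonzero singular values are distinct. The limit is then a best approximation of $X$ of rank at most $r$.*

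*(ii) $r=1$ and $\nabla^2L(0)$ is positive definite.*

*(iii) $L=L_0+\langle B,\cdot\rangle$, where $L_0$ is analytic and grows superlinearly, and $B$ lies outside a null set depending on $L_0$.*

The proof has three components.

**Volume.** The manifold $\mathcal M_r$ is minimal [4], so the divergence of (1) contains no curvature term. Phase volume therefore shrinks at most like $e^{-Ct}$. An argument in the spirit of Aizenman [1] then gives (a).

**Length.** The Lyapunov function of Haraux and Jendoubi [5] perturbs the energy by the inner product of gradient and velocity. On $\mathcal M_r$, differentiating the projected gradient introduces $1/\sigma_r$. We replace the projected gradient by the direction in which balanced LoRA would move. This is a Lipschitz tangent field, and it gives (b) without any curvature bound.

**Escape.** Two virial identities show that a trajectory approaching a spurious point fast enough has a nearly constant tangent space and pseudoinverse for long stretches of the fast time. The matrix itself need not be nearly constant at the scale $\sigma_r$. We call such states *frozen*. Comparing two trajectories, as in the analysis of smooth saddles in [8], we show that the states frozen for $\tau$ units of fast time have volume $O(e^{-c\tau})$. At time $T$ we can take $\tau$ much larger than $T$, which contradicts the volume bound.

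The first virial identity is

$$
\frac{d}{dt}\langle G,\mathcal V\rangle=\langle\nabla^2L\,\dot W,\mathcal V\rangle-\gamma\langle G,\mathcal V\rangle-\|PG\|^2. \tag{4}
$$

It uses the particular projection chosen in [16]. For momentum that is parallel transported, the corresponding identity contains an unbounded curvature term.

## 4 Conclusion

For analytic losses with bounded sublevel sets, the projected heavy ball flow converges from almost every initial state. Its limit is a low-rank optimum, except possibly when $\beta=0$ and the flow slowly approaches a degenerate spurious point. We do not know whether that exception can have positive probability.

The results concern the continuous flow for one layer, with a full momentum matrix that is randomly initialized. They do not cover zero initial momentum, several low-rank layers, or the compressed discrete algorithms of [16].

## A Notation and geometric estimates

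For matrices, $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the spectral norm. For linear maps on matrices, $\|\cdot\|$ is the operator norm. Volume is denoted by $|\cdot|$.

Fix $E_0$ and let $\mathcal S_0=\{E\le E_0\}\subset\mathcal S$. This set is bounded and, by (2), forward invariant. It suffices to prove Theorem 1 on $\mathcal S_0$ for each integer $E_0$. Constants $C,c>0$ may depend on $m,n,r,L,\beta,\gamma,E_0$ and on the parameter $g$ introduced in B.3.

For $W\in\mathcal M_r$, put

$$
\sigma=\sigma_r(W),\quad \Pi=I-WW^+,\quad R=I-W^+W,\quad QZ=\Pi ZR.
$$

Then $P=I-Q$. Let $u_i,v_j$ be complete singular bases of $W$, with $\sigma_i=0$ for $i>r$. For a tangent vector $\xi$, write $\xi_{ij}=u_i^\top\xi v_j$ and define

$$
\omega(\xi)=\|\Pi\xi W^+\|+\|W^+\xi R\|+\sigma\|W^+\xi W^+\|,\qquad
\Omega(\xi)=\sum_{\min(i,j)\le r}\frac{\xi_{ij}^2}{\sigma_i+\sigma_j}.
$$

Comparing entries, and using Cauchy–Schwarz for the last bound, gives

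$$
\omega(\xi)\le\frac{3\|\xi\|}{\sigma},\qquad \omega(\xi)^2\le\frac{C\,\Omega(\xi)}{\sigma},\qquad 2\|\Pi\xi W^+\xi R\|\le\Omega(\xi). \tag{5}
$$

Along a curve in $\mathcal M_r$,

$$
\dot\Pi=-\Pi\dot WW^+-(\Pi\dot WW^+)^\top,\qquad \dot R=-W^+\dot WR-(W^+\dot WR)^\top,
$$

$$
\tfrac{d}{dt}W^+=-W^+\dot WW^++W^+(\Pi\dot WW^+)^\top+(W^+\dot WR)^\top W^+.
$$

We abbreviate $\omega=\omega(\dot W)$ and $\Omega=\Omega(\dot W)$. These formulas imply

$$
\|\dot P\|\le2\omega,\qquad \|\tfrac{d}{dt}W^+\|\le\omega/\sigma,\qquad |\tfrac{d}{dt}\log\sigma|\le\omega,\qquad \|\dot Q\,\dot W\|\le\Omega. \tag{6}
$$

For a normal vector $N=QN$, define the Weingarten map on all of $\mathbb R^{m\times n}$ by

$$
A_W(N)\xi=W^{+\top}\xi^\top N+N\xi^\top W^{+\top}.
$$

It is symmetric, has tangent range, and has norm at most $2\|N\|_2/\sigma$. If $(a,b)$ is a singular pair of $N$ with value $s>0$ and $i\le r$, then $av_i^\top\pm u_ib^\top$ are eigenvectors with eigenvalues $\pm s/\sigma_i$. These are all the nonzero eigenvalues. In particular, the largest eigenvalue is $\|N\|_2/\sigma$.

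**Lemma 3 (Difference of projectors).** *Let $W,W'\in\mathcal M_r$ and $\Delta=W'-W$, with $\|\Delta\|\le\sigma/2$. Write $P'=P(W')$. For every matrix $Z$,*

$$
\|(P'-P)Z-A_W(QZ)\Delta\|\le C\|\Delta\|\Big(\omega(PZ)+\frac{\|QZ\|\,\|\Delta\|}{\sigma^2}\Big).
$$

*Proof.* Since $\Pi'W'=0$ and $W'R'=0$, we have $\Pi'=\Pi'(\Pi-\Delta W^+)$ and $R'=(R-W^+\Delta)R'$. For $\xi=PZ$, this gives

$$
(P'-P)\xi=-\Pi'\xi R'=\Pi'\big(\Delta W^+\xi R+\Pi\xi W^+\Delta-\Delta W^+\xi W^+\Delta\big)R'.
$$

The norm of this matrix is at most $\|\Delta\|\,\omega(\xi)$.

For $N=QZ$, we have $W'^\top N=\Delta^\top N$ and $NW'^\top=N\Delta^\top$. Hence

$$
(P'-P)N=W'^{+\top}\Delta^\top N+N\Delta^\top W'^{+\top}-W'^{+\top}\Delta^\top N\Delta^\top W'^{+\top}.
$$

For matrices of equal rank, $\|W'^+-W^+\|\le C\|W'^+\|_2\|W^+\|_2\|\Delta\|$ [18]. Since $\|W'^+\|_2\le2/\sigma$, the claim follows. ∎

## B Analysis

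### B.1 Existence

Let $\phi_t$ be the local flow of (1).

**Theorem 4 (Volume bound and global existence).** *For every measurable $S\subset\mathcal S_0$,*

$$
|\{z\in\mathcal S_0:\phi_t(z)\text{ exists and lies in }S\}|\le e^{Ct}|S|. \tag{7}
$$

*Moreover, Theorem 1(a) holds.*

*Proof.* The matrices $\xi=u_iv_j^\top$ with $\min(i,j)\le r$ form an orthonormal basis of the tangent space. For small $s$, the line $W+s\xi$ lies in $\mathcal M_r$, so $P(W+s\xi)\xi=\xi$. The divergence of (1) is therefore

$$
\sum_\xi\frac{d}{ds}\Big|_{s=0}\big\langle\xi,\mathcal V-\beta\nabla L(W+s\xi)\big\rangle-\gamma mn
=-\beta\sum_\xi\nabla^2L[\xi,\xi]-\gamma mn.
$$

This is bounded on $\mathcal S_0$, and Liouville's formula gives (7).

In singular value coordinates, the volume density of $\mathcal M_r$ is proportional to

$$
\prod_{i\le r}\sigma_i^{m+n-2r}\prod_{i<j\le r}(\sigma_i^2-\sigma_j^2).
$$

Thus bounded sets have finite volume. Since $m+n-2r\ge2$, we also have $|\mathcal S_0\cap\{\sigma\le2\varepsilon\}|\le C\varepsilon^3$ for $\varepsilon\le1$.

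The speed is bounded on $\mathcal S_0$. A solution that passes from $\sigma=2\varepsilon$ to $\sigma=\varepsilon$ therefore spends time at least $c\varepsilon$ between these levels. Integrating (7) over $[0,T]$ shows that the initial states reaching $\sigma\le\varepsilon$ by time $T$ have volume at most $C'e^{C'T}\varepsilon^2$.

A bounded solution can cease to exist only if $\sigma\to0$. Letting $\varepsilon\to0$ proves almost sure global existence. Taking $\varepsilon=e^{-C'T}$ for integer $T$ and applying the Borel–Cantelli lemma gives the lower bound on $\sigma$. ∎

### B.2 Convergence

**Theorem 5 (Finite length).** *Every global solution satisfies Theorem 1(b), and $\|\mathcal V\|+\beta\|PG\|$ is integrable. If the limit is a nondegenerate spurious point, then $\ell(t)$ decays exponentially.*

*Proof.* By (2), $\|\mathcal V\|^2$ is integrable. Since $\dot{\mathcal V}$ is bounded, $\mathcal V\to0$. Hence $E$ and $L(W)$ have a common limit $L_\infty$.

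*Step 1: a Lyapunov function.* Suppose that $Z$ is a Lipschitz vector field, tangent to $\mathcal M_r$, such that along the solution for large $t$

$$
\Psi^2:=\langle Z,G\rangle\ge c\|Z\|^2,\qquad |L-L_\infty|^\theta\le C\Psi, \tag{8}
$$

where $\theta\in[\frac12,1)$. Put

$$
\mathcal H=E-L_\infty+\varepsilon\langle Z,\mathcal V\rangle,\qquad \mathcal D^2=\|\mathcal V\|^2+\beta\|PG\|^2+\Psi^2.
$$

For almost every $t$,

$$
\tfrac{d}{dt}\langle Z,\mathcal V\rangle=\langle\dot Z,\mathcal V\rangle-\gamma\langle Z,\mathcal V\rangle-\Psi^2,\qquad \|\dot Z\|\le C(\|\mathcal V\|+\beta\|PG\|).
$$

For small $\varepsilon$, (2) and Young's inequality give $\dot{\mathcal H}\le-c\mathcal D^2$. Since $\mathcal H\to0$, it follows that $\mathcal H\ge0$. By (8) and $2\theta\ge1$, we have $\mathcal H^\theta\le C\mathcal D$.

Thus $-\frac{d}{dt}\mathcal H^{1-\theta}\ge c\mathcal D$ while $\mathcal H>0$. If $\mathcal H$ reaches zero, then $\mathcal D$ vanishes afterwards. Consequently,

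$$
\int_t^\infty\mathcal D\le C\mathcal H(t)^{1-\theta}.
$$

If $\theta=\frac12$, then $\dot{\mathcal H}\le-c\mathcal H$, and this tail decays exponentially.

*Step 2: a field for every analytic loss.* Take

$$
Z=(WW^\top)^{1/2}G+G(W^\top W)^{1/2}.
$$

This field is tangent. It is Lipschitz on bounded sets because $W\mapsto(W^\top W)^{1/2}$ is $\sqrt2$-Lipschitz in the Frobenius norm [3]. It satisfies

$$
\Psi^2=\sum_{i\le r}\sigma_i\big(\|Gv_i\|^2+\|G^\top u_i\|^2\big)\ge c\|Z\|^2.
$$

If $W=U\Sigma V^\top$, then $\Psi$ is the gradient norm of the analytic function $(F_1,F_2)\mapsto L(F_1F_2^\top)$ at $(U\Sigma^{1/2},V\Sigma^{1/2})$. These factors lie in a compact set.

The Łojasiewicz inequality [12] states that an analytic $f$ satisfies $|f-f(x)|^\theta\le C\|\nabla f\|$ near each point $x$, for some $\theta\in[\frac12,1)$. Covering the level $L_\infty$ of our compact set by finitely many such neighborhoods gives (8).

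By Step 1, $W$ has finite length. The integrable function $\Psi$ depends continuously on $W$, so it vanishes at the limit. This is (3).

*Step 3: a field near a nondegenerate spurious limit.* In singular bases of $W^*=\operatorname{diag}(S,0)$, write nearby matrices as

$$
W=\begin{pmatrix}S+x_{11}&x_{12}\\x_{21}&Y+x_{21}(S+x_{11})^{-1}x_{12}\end{pmatrix}.
$$

In these coordinates, $\mathcal M_r$ is given by $\operatorname{rank}Y=r-k$. The gradient of $L$ at the origin is $(0,G^*)$, and its Hessian is $q$. Since $q|_{\mathcal T}$ is nondegenerate, the Morse lemma with parameter $Y$ provides a smooth change of $x$ after which

$$
L-L_\infty=\tfrac12\langle x,Dx\rangle+f(Y),\qquad f(Y)=\langle G^*,Y\rangle+\tfrac12\bar q(Y)+O(\|Y\|^3).
$$

Here $D$ is symmetric and invertible, and the Schur complement $\bar q$ is definite on $\mathcal K$, say with sign $\varsigma$.

For a singular value decomposition $Y=\sum s_ia_ib_i^\top$, put

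$$
p^2=\sum_i s_i\big(\|G^*b_i\|^2+\|G^{*\top}a_i\|^2\big).
$$

Let $\Psi_Y^2$ be the same sum with $\nabla f(Y)$ in place of $G^*$. Then

$$
p^2\le2\Psi_Y^2+C\|Y\|^3,\qquad |\langle G^*,Y\rangle|\le Cp^2,\qquad \operatorname{dist}(Y,\mathcal K)^2\le C\|Y\|p^2.
$$

The second bound uses $G^*=G^*G^{*+}G^*$. The third follows by projecting $a_i$ and $b_i$ onto the kernels of $G^{*\top}$ and $G^*$. For small $Y$, we obtain

$$
\varsigma\langle\nabla f,Y\rangle\ge c\|Y\|^2-C\Psi_Y^2,\qquad |f|\le C(\|Y\|^2+\Psi_Y^2).
$$

For small $\varepsilon'>0$, consider the field

$$
\big(Dx,\ (YY^\top)^{1/2}\nabla f+\nabla f\,(Y^\top Y)^{1/2}+\varepsilon'\varsigma Y\big).
$$

It is Lipschitz and tangent, and the derivative of $L$ along it is at least $c(\|x\|^2+\|Y\|^2+\Psi_Y^2)$. In the original coordinates it therefore satisfies (8) with $\theta=\frac12$. Step 1 gives exponential decay. ∎

### B.3 Frozen states

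We first record a uniform form of linear instability.

**Lemma 6 (Perturbed growth).** *Let $J\in\mathbb R^{d\times d}$ satisfy $\|J\|\le K$ and $J^\top\zeta=\mu\zeta$, where $\|\zeta\|=1$ and $\mu\ge\mu_0>0$. Let $\kappa>0$. There are $\eta,C>0$, depending only on $d,K,\mu_0,\kappa$, with the following property. Suppose that $y'=Jy+f$ on $[0,S]$, where*

$$
\|f\|\le(\eta+\varrho)\|y\|,\qquad \varrho\ge0,\qquad \int_0^S\varrho\le\eta,\qquad |\langle\zeta,y(0)\rangle|\ge\kappa\|y(0)\|.
$$

*Then $\|y(s')\|\le Ce^{-\mu_0(s-s')/4}\|y(s)\|$ for $0\le s'\le s\le S$.*

*Proof.* Choose $\alpha\in[\mu_0/4,3\mu_0/4]$ at distance at least $\mu_0/(4d+4)$ from the real parts of all eigenvalues. Let $\pi_+$ and $\pi_-$ be the spectral projectors to the right and left of $\alpha$. Cramer's rule bounds the resolvent uniformly on contours separating these groups. Hence, with uniform constants,

$$
\|e^{(J-\alpha)u}\pi_-\|+\|e^{-(J-\alpha)u}\pi_+\|\le Ce^{-cu}\qquad(u\ge0).
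$$

Set $w(u)=e^{-\alpha u}y(u)$ and $M=\max_{[0,s]}\|w\|$. Apply variation of constants to $\pi_-w$ forward from $0$, and to $\pi_+w$ backward from $s$. Since $\zeta^\top\pi_+=\zeta^\top$, this yields

$$
M\le C\|w(0)\|+C\|w(s)\|+C\eta M,\qquad
\kappa\|w(0)\|\le\|\pi_+w(0)\|\le C\|w(s)\|+C\eta M.
$$

For small $\eta$, we conclude that $M\le C\|w(s)\|$. ∎

Fix $g>0$, and let $\delta>0$ be small. Write $\mathcal U=\mathcal V-\beta G$. For a state in $\mathcal S_0$, a subscript $0$ marks initial values along the solution starting there. Its fast rate is

$$
\nu=\max\{\sigma_0^{-1/2},\ \|Q_0\mathcal U_0\|/\sigma_0\}.
$$

The state is **$\tau$-frozen** if $\sigma_0\le\delta^2$, $\|Q_0G_0\|\ge g$, the solution exists on $[0,h]$ with $h=2\tau/\nu$, and

$$
\int_0^h\Big(\omega+\frac{\|PG\|}{\nu\sigma_0}\Big)dt\le\delta, \tag{9}
$$

$$
\|Q\mathcal U-Q_0\mathcal U_0\|\le\delta\nu\sigma_0,\qquad \|G-G_0\|\le\delta\qquad\text{on }[0,h]. \tag{10}
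$$

These states form a Borel set $\mathcal F_\tau$. On this set, $\nu^{-1}\le\delta$, $\nu^2\sigma_0\ge1$ and $\nu\sigma_0\le C$. By (6) and (9), throughout $[0,h]$,

$$
\sigma_0/2\le\sigma\le2\sigma_0,\qquad \|P-P_0\|\le C\delta,\qquad \|W^+-W_0^+\|\le C\delta/\sigma_0. \tag{11}
$$

**Theorem 7 (Frozen states are rare).** *For sufficiently small $\delta$, we have $|\mathcal F_\tau|\le Ce^{-c\tau}$ for all $\tau\ge1$.*

*Proof.* The constants in this proof do not depend on $\delta$, $\tau$ or the state. Fix $z=(W_0,\mathcal V_0)\in\mathcal F_\tau$.

*Step 1: an unstable direction.* Define

$$
A_1=\frac{A_{W_0}(Q_0\mathcal U_0)}{\nu},\qquad A_2=-\frac{A_{W_0}(Q_0G_0)}{\nu^2},\qquad J=\begin{pmatrix}A_1&P_0\\A_2&0\end{pmatrix}.
$$

Then $\|J\|\le C$. The largest eigenvalue of $\mu A_1+A_2$ is $\|\mu N_1+N_2\|_2$, where

$$
N_1=\frac{Q_0\mathcal U_0}{\nu\sigma_0},\qquad N_2=-\frac{Q_0G_0}{\nu^2\sigma_0}.
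$$

By the definition of $\nu$, either $\|N_1\|=1$ or $\|N_2\|\ge g$.

If this eigenvalue were at most $\mu^2$ at both $\mu=\mu_0$ and $\mu=2\mu_0$, we would have $\|N_1\|_2\le8\mu_0$ and $\|N_2\|_2\le12\mu_0^2$. That is impossible for a sufficiently small $\mu_0=\mu_0(g,m,n)$. By continuity, there are $\mu\in[\mu_0,C]$ and a unit matrix $v$ with

$$
(\mu A_1+A_2)v=\mu^2v.
$$

The matrix $v$ is tangent, so $J^\top(\mu v,v)=\mu(\mu v,v)$. Choose a standard basis matrix $b_j$ with $|\langle v,b_j\rangle|\ge(mn)^{-1/2}$.

*Step 2: a second frozen state.* Suppose that $z'=(W_0,\mathcal V_0+p\,b_j)$ also belongs to $\mathcal F_\tau$, and that $|p|\le\delta\nu\sigma_0$. We claim that

$$
|p|\le Ce^{-c\tau}\delta\nu\sigma_0. \tag{12}
$$

The fast rate of $z'$ is at most $2\nu$. Thus (11) holds for both solutions on $[0,\tau/\nu]$. Mark the second solution by primes, and put $\Delta=W'-W$ and $H=\mathcal V'-\mathcal V$. Then

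$$
\begin{aligned}
\dot\Delta&=P'\big(H-\beta(G'-G)\big)+(P'-P)\mathcal U,\\
\dot H&=-\gamma H-P'(G'-G)-(P'-P)G.
\end{aligned}
$$

Use the fast time $s=\nu t$ and the variable

$$
y=(y_1,y_2)=\frac{1}{\sigma_0}\Big(\Delta,\frac H\nu\Big).
$$

Then $\|y(0)\|\le\delta$. Let $S\le\tau$ be maximal such that $\|y\|\le\sqrt\delta$ on $[0,S]$.

By (10) and (11), the maps $A_W(Q\mathcal U)/\nu$ and $-A_W(QG)/\nu^2$ differ from $A_1$ and $A_2$ by at most $C\delta$. The terms containing $\gamma H$ or $G'-G$ contribute at most $C\|y\|/\nu\le C\delta\|y\|$ to $dy/ds$. Applying Lemma 3 with $Z=\mathcal U$ and $Z=G$, and using (5), gives

$$
\frac{dy}{ds}=Jy+f,\qquad \|f\|\le(C\sqrt\delta+\varrho)\|y\|,\qquad \varrho=C\Big(\frac\omega\nu+\frac{\|PG\|}{\nu^2\sigma_0}\Big).
$$

Condition (9) implies $\int\varrho\,ds\le C\delta$. Since $y(0)$ is a multiple of $(0,b_j)$, Lemma 6 applies for small $\delta$ and gives

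$$
\|y(s')\|\le Ce^{-c(s-s')}\|y(s)\|\qquad(0\le s'\le s\le S). \tag{13}
$$

*Step 3: two frozen solutions cannot separate.* Both projectors remain within $C\delta$ of $P_0$, so $\|P'-P\|\le C\delta$. For any normal $N$, Lemma 3 therefore gives

$$
\|A_W(N)\Delta\|\le C\|N\|(\delta+\|y\|^2)\le C\delta\|N\|.
$$

Taking $N=Q\mathcal U$ and $N=QG$ shows that $\|A_1y_1\|+\|A_2y_1\|\le C\delta$.

Hence $dy/ds=(P_0y_2,0)+f_0$, where the integral of $\|f_0\|$ over an interval of length $u$ is at most $C\delta(1+u)$. The linear part of this equation has square zero. It follows that

$$
\|y(s)\|\le(1+u)\|y(s-u)\|+C\delta(1+u)^2\qquad(0\le u\le s\le S). \tag{14}
$$

By (13), there is a constant $u_0$ such that $(1+u_0)\|y(s-u_0)\|\le\frac12\|y(s)\|$ for $u_0\le s\le S$. Apply (14) with $u=\min(s,u_0)$. We obtain $\|y(s)\|\le C\delta$ on $[0,S]$.

For small $\delta$, this is strictly less than $\sqrt\delta$, so $S=\tau$. Now (13) gives $\|y(0)\|\le C\delta e^{-c\tau}$, which is (12).

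*Step 4: volume.* Let $\mathcal F^j_\tau$ consist of the frozen states for which $b_j$ is an admissible choice in Step 1. These $mn$ sets are Borel and cover $\mathcal F_\tau$.

Fix $W_0$ and a line in momentum space parallel to $b_j$. By (12), each point of $\mathcal F^j_\tau$ on this line is the center of an open interval, of length at most $C$, in which $\mathcal F^j_\tau$ has relative measure at most $Ce^{-c\tau}$. Every compact subset of these points has a finite subcover by such intervals with overlap at most two. All the intervals lie in a bounded region. The trace of $\mathcal F^j_\tau$ on the line therefore has measure at most $Ce^{-c\tau}$.

Since bounded subsets of $\mathcal M_r$ have finite volume, Fubini's theorem completes the proof. ∎

From now on, fix $\delta$ as in Theorem 7.

**Lemma 8 (Spurious convergence forces freezing).** *Let a solution in $\mathcal S_0$ satisfy Theorem 1(a) and converge to a spurious point with $\|G^*\|\ge2g$. Suppose that $\beta>0$ or $\liminf t^5\ell(t)=0$. Then, for every $M\ge1$ and infinitely many integers $T$, the solution spends at least half of $[T,2T]$ in $\mathcal F_{MT}$.*

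*Proof.* We use the one-sided maximal inequality. If $\varphi\ge0$ is integrable on $[T,\infty)$, then all $t\ge T$ outside a set of measure $T/2$ satisfy

$$
\frac1u\int_t^{t+u}\varphi\le\frac2T\int_T^\infty\varphi\qquad\text{for every }u>0. \tag{15}
$$

We show that the states at such times $t\in[T,2T]$ are frozen with $\tau=MT$. Each such time is taken as the new time origin. All $o(\cdot)$ terms refer to $T\to\infty$ and are uniform over these times. In particular, $\sigma_0=o(1)$.

*Case $\beta=0$.* Choose integers $T\to\infty$ for which $\ell:=\ell(T-1)=o(T^{-5})$. There is an interval $I$ with

$$
[T,2T+1]\subset I\subset[T-1,2T+2]
$$

at whose endpoints $\|\mathcal V\|\le\ell$. Integrating (4) gives

$$
\int_I\|PG\|^2\le C\ell,\qquad \int_I\|PG\|\le C\sqrt{T\ell}. \tag{16}
$$

By Theorem 1(a), $\sigma\ge\sigma_*:=e^{-C_*T}$ on $I$, with $C_*$ depending on the solution. Define

$$
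\psi_i=1+\log(\sigma_i/\sigma_*),\qquad Z(W)=\sum_{i\le r}\psi_iu_iv_i^\top.
$$

This is a smooth tangent field, and $\|Z\|=O(T)$ along $I$.

The Daleckii–Krein formula, applied to the symmetric dilation of $W$, gives its derivative in a tangent direction $\xi$ as follows:

- On the leading $r\times r$ block, the symmetric part of $\xi$ is multiplied entrywise by $(\psi_i-\psi_j)/(\sigma_i-\sigma_j)$. This quotient means $1/\sigma_i$ when $\sigma_i=\sigma_j$.
- On the same block, the skew part is multiplied by $(\psi_i+\psi_j)/(\sigma_i+\sigma_j)$.
- An entry with exactly one index $i\le r$ is multiplied by $\psi_i/\sigma_i$. The normal block is zero.

We have $\psi_i\ge1$ and $(\log a-\log b)/(a-b)\ge2/(a+b)$. Hence $\dot Z$ is tangent and $\langle\dot Z,\mathcal V\rangle=\langle\dot Z,\dot W\rangle\ge\Omega$. This gives the second virial estimate,

$$
\frac{d}{dt}\langle Z,\mathcal V\rangle\ge\Omega-\gamma\langle Z,\mathcal V\rangle-\langle Z,PG\rangle.
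$$

Together with (16), it yields

$$
\int_I\Omega=O\big(T(\ell+\sqrt{T\ell})\big)=o(T^{-1}).
$$

Apply (15) to $\varphi=(\Omega+\|PG\|^2)\mathbf 1_I$. At each selected time, $\|P_0G_0\|=o(1)$, so $\|Q_0G_0\|\ge g$. Since $W^*$ is rank deficient, $\sigma_0\le\|W_0-W^*\|\le\ell$. Thus $h\le2MT\sqrt{\sigma_0}=o(1)$, and

$$
\int_0^h\Omega=o(h/T^2)=o(1/\nu),\qquad
\int_0^h\big(\sqrt\Omega+\|PG\|\big)=o(h/T)=o(1/\nu).
$$

Recall that $1/\nu\le\sqrt{\sigma_0}\le\nu\sigma_0$. As long as $\sigma\ge\sigma_0/2$, (5) therefore gives $\int\omega=o(1)$. By (6), the bound $\sigma\ge\sigma_0/2$ then persists on all of $[0,h]$. This proves (9).

Finally, $\frac{d}{dt}(Q\mathcal V)=\dot Q\,Q\mathcal V+\dot Q\,\dot W-\gamma Q\mathcal V$. By (6),

$$
\big\|\tfrac{d}{dt}(Q\mathcal V)\big\|\le(2\omega+\gamma)\|Q\mathcal V\|+\Omega.
$$

Gronwall's inequality gives $\|Q\mathcal V-Q_0\mathcal V_0\|=o(\nu\sigma_0)$. Since $G$ converges, (10) follows.

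*Case $\beta>0$.* By Theorem 5, $\varphi=\|\mathcal V\|+\|PG\|$ is integrable, so the right side of (15) is $o(1/T)$. At the selected times, $\|Q_0G_0\|\ge3g/2$, and hence $\nu\sigma_0\ge\beta g$. It follows that $h=O(T\sigma_0)$ and $\int_0^h\varphi=o(\sigma_0)$.

Thus $W$ moves by $o(\sigma_0)$, and the first bound in (5) proves (9). By (6), $\|Q-Q_0\|=o(1)$. Since $\mathcal U$ and $G$ converge, (10) also holds. ∎

### B.4 Proofs of the main results

*Proof of Theorem 1.* Parts (a) and (b) follow from Theorems 4 and 5.

Fix $g>0$. Let $\mathcal B_T$ be the set of initial states in $\mathcal S_0$ whose solutions spend at least half of $[T,2T]$ in $\mathcal F_{MT}$. By Fubini's theorem, (7) and Theorem 7,

$$
|\mathcal B_T|\le2e^{2CT}|\mathcal F_{MT}|\le C'e^{(2C-cM)T}.
$$

For large $M$, this is summable over integers $T$. Almost every state therefore belongs to only finitely many $\mathcal B_T$, so the solutions described in Lemma 8 start in a null set.

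Take the union over $g=1,\frac12,\frac13,\dots$. Almost surely, a spurious limit requires $\beta=0$ and $\liminf t^5\ell(t)>0$. By Theorem 5, such a limit is degenerate.

It remains to consider limits of rank $r$. By (3), these are equilibria, with Riemannian Hessian $P\nabla^2L\,P+A_{W^*}(G^*)$. If this Hessian has an eigenvalue $-a<0$, the linearization of (1) contains the block

$$
\begin{pmatrix}\beta a&1\\a&-\gamma\end{pmatrix}.
$$

Its determinant is negative, so it has a positive eigenvalue. By the center-stable manifold theorem, the states whose orbits remain in a small neighborhood of this equilibrium lie in a submanifold of positive codimension. Countably many such neighborhoods cover all these equilibria, and preimages of null sets under $\phi_t$ are null. As in [10], convergence to any of them occurs only from a null set. This proves (c). ∎

*Proof of Corollary 2.* (i) At a spurious point, $X=W^*-G^*$. By (3), the nonzero singular values $s_i$ of $W^*$ and $g_j$ of $G^*$ together form those of $X$. The eigenvalues of $q|_{\mathcal T}$ are among $1$ and $1\pm g_j/s_i$, so none vanishes. Moreover, $\mathcal K$ is $q$-orthogonal to $\mathcal T$, and $q=\|\cdot\|^2$ on $\mathcal K$. Every spurious point is therefore nondegenerate.

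A low-rank optimum of deficient rank equals $X$. At one of rank $r$, positive semidefiniteness of the Hessian gives $\|G^*\|_2\le\sigma_r(W^*)$. Together with (3), this makes $W^*$ a truncated singular value decomposition of $X$.

(ii) The only possible spurious point is $0$. There $\mathcal T=\{0\}$ and $q=\nabla^2L(0)$ is definite.

(iii) By (4) and Theorem 5, $\|PG\|^2$ is integrable. Thus $G^*$ is a limit of normal vectors of $\mathcal M_r$, and $\operatorname{rank}G^*\le\min(m,n)-r$.

For $k<r$, the normal bundle of $\mathcal M_k$ has dimension $mn$. The pairs $(W,N)$ in it with $\operatorname{rank}N<\min(m,n)-k$ form finitely many manifolds of smaller dimension. Their images under $(W,N)\mapsto N-\nabla L_0(W)$ are null. If $B$ avoids these images, no rank-deficient limit is possible, and Theorem 1 applies. ∎
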